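# Thermodynamically-Efficient Quantum Memory Compression: A Universal Advantage for Smooth Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known no-go theorems forbid quantum implementations of hidden Markov models from compressing memory when their locality dissipation is exactly zero. We show that compression survives when the dissipation is only required to be arbitrarily small. We treat *smooth* processes: those whose retrodictive states have a continuous density in $d$ dimensions and give a smooth, nondegenerate parametrization of the law of the preceding symbol. For smooth Markov processes we determine, up to vanishing error, the least memory entropy per copy needed for parallel generation at dissipation $\epsilon\to0$, over all classical and over all quantum generators. The quantum saving per dimension is the same for every such process and lies between 0.372 and 0.377 bits. At equal large memory, the best quantum generator dissipates 59–60% as much as the best classical one. The saving is fixed by the optimal constant in a new entropic uncertainty principle. Beyond the Markov case we assume a contraction condition, which admits finite alphabets. A single, partially dephased reverse $q$-machine then asymptotically beats every classical generator by $\frac12\log_2(12/e^2)\approx0.35$ bits per dimension, and comes within 0.027 bits per dimension of the quantum optimum.

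**Keywords:** stochastic process, retrodictor, quantum generator, Landauer principle, quantum variance.

## I. Introduction

A simulator consumes both memory and work. Quantum simulators of classical stochastic processes can save memory [1], sometimes by an unbounded amount [2]. Their work cost includes a *locality dissipation*: a machine that writes one symbol at a time cannot use its correlations with the symbols already written, and pays whenever it destroys them [3]. Can the memory advantage be kept while this cost is removed?

Loomis and Crutchfield [4] proved that a classical generator has zero locality dissipation exactly when it is a retrodictor. They also proved that two families of quantum generators, the $q$-machines and their time reverses, compress nothing at zero dissipation. Elliott [5] extended this to quantum implementations of arbitrary hidden Markov models. Reference [4] suggested that classical machines may therefore be the thermodynamically best simulators of classical processes, and asked whether compression and efficiency remain exclusive for more general quantum generators.

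Exact efficiency, however, is usually out of reach. Even simple processes tend to have a continuum of causal states [6, 7], so that a retrodictor needs infinite memory. Finite machines can only approach zero dissipation, as Garner's delay buffers do [8]. The question then becomes which kind of machine approaches it with less memory. Earlier work showed that a quantum implementation improves on the particular classical machine that it implements [5, 9]. Optimization over all machines was left open, both for generators [5] and for agents [10].

We carry out this optimization, as the dissipation tends to zero, for Markov processes with a smooth $d$-dimensional family of retrodictive states and with parallel generation allowed. Both optimal memories diverge, and their difference converges to $d$ times a positive universal constant. For non-Markov smooth processes satisfying a contraction condition, we give an explicit quantum generator that is nearly optimal and beats all classical ones. Every generator considered produces its process exactly.

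The form of the answer follows high-resolution quantization theory [11]. The lower bounds start from the Gibbs-principle refinement of Holevo's bound, used also by Kafri and Deffner [12]. The uncertainty principle adapts Stam's heat-flow argument [13], whose quantum versions were developed in Ref. [14]. The Markov construction combines Wyner's random covering with residual corrections, as in exact common information, and with unbiased rounding, as in channel upgrading [15].

## II. Thermodynamics of Generators

Let $\dots X_0X_1\dots$ be a stationary process. Its alphabet is a finite set or a cube, and $\int dx$ denotes a sum or a Lebesgue integral accordingly. Entropies are in nats unless stated otherwise. We write $H$ for Shannon or von Neumann entropy and $h$ for differential entropy.

A *quantum generator* consists of a memory $S$ with a separable Hilbert space, an instrument $\{\mathcal E_x\}$, and a stationary state $\rho=\int\mathcal E_x(\rho)\,dx$, such that repeated use of the instrument produces the process. Its *memory cost* is $H(\rho)$, which we require to be finite. A *classical generator* is a hidden Markov model with countably many states, regarded as a diagonal instrument.

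Let $S_t$ be the memory just after $X_t$ is written. In units of $k_{\rm B}T$, the steady-state locality dissipation is [3, 4]:
$$
\Delta:=\lim_{t\to\infty}\big[I(S_t:X_1\dots X_t)-I(S_{t+1}X_{t+1}:X_1\dots X_t)\big].
$$
It depends on only one emitted symbol.

**Proposition 1.** *If $I(X_0:X_1X_2\dots)$ is finite, then $\Delta=I(X_0:S_0)-I(X_0:X_1X_2\dots)$.*

For quantum generators the corresponding work bound is attained by running many copies in parallel [9]. We give both kinds of machine this freedom and allow the copies to share one memory. Define:
$$
C_{\rm q}(\epsilon):=\inf\Big\{\frac{H(\rho)}n:\ n\ge1,\ \text{the generator produces $n$ independent copies},\ \Delta\le n\epsilon\Big\}.
$$
Define $C_{\rm cl}(\epsilon)$ in the same way with classical generators. All proofs are in the Supplementary Materials (SM).

## III. Smooth Retrodictors

A process is *smooth of dimension $d$* if there is a function $Z_t=Z(X_{t+1}X_{t+2}\dots)$ of the future, with a continuous density $p$ on $\mathcal Z=[0,1]^d$, that has the following properties.

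1. *Retrodiction:* Given the future, $X_t$ has density $r(x|Z_t)$. Also, $Z_{t-1}=F_{X_t}(Z_t)$ for maps $F_x:\mathcal Z\to\mathcal Z$.
2. *Regularity:* The probability densities $r(\cdot|z)$ and the maps $F_x$ extend to a neighborhood of $\mathcal Z$. There $\ln r(x|\cdot)$ and $F_x$ are bounded together with each of their derivatives, uniformly in $x$.
3. *Distinct states:* The map $z\mapsto r(\cdot|z)$ is injective on $\mathcal Z$, and its Fisher metric
$$
g(z):=\int r(x|z)\,\nabla\ln r(x|z)\,\nabla\ln r(x|z)^{\mathsf T}dx
$$
is positive definite.

Thus $Z_t$ is the state of the reverse $\epsilon$-machine. A smooth process is *contracting* if the pullback metrics satisfy $F_x^*g\le\lambda g$ near $\mathcal Z$, for all $x$ and some $\lambda<1$.

A *smooth Markov process* has alphabet $\mathcal Z$ and $Z_t=X_{t+1}$. One example has the stationary two-symbol density $1+\frac12(2x-1)(2z-1)$. Here $F_x(z)=x$, so these processes are contracting.

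For a binary example, put:
$$
r(0|z)=1-r(1|z)=\cos^2\frac{\pi(1+z)}6,\qquad F_x(z)=\frac x2+\int_0^z r(x|u)\,du .
$$
The $F_x$ are the inverse branches of an expanding interval map that preserves Lebesgue measure. The symbolic dynamics of this map is smooth with $g=\pi^2/9$. It is contracting because $F_x'\le3/4$ on $[0,1]$. Products give finite-alphabet examples in every dimension.

Let $h_g:=h(Z)+\frac12\mathbb E\ln\det g(Z)$ be the entropy of $Z$ relative to Fisher volume. Our results are expressed through the curves:
$$
L_\kappa(\epsilon):=h_g+\frac d2\ln\frac d{2\kappa\epsilon}.
$$
A larger $\kappa$ means less memory at the same dissipation.

## IV. Entropy and Quantum Variance

A classical memory dissipates in proportion to the variance that it leaves in $Z$. For a quantum memory the corresponding quantity is the *quantum variance* [16], an average of Wigner–Yanase–Dyson skew informations:
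$$
\mathcal V(\sigma,N):=\operatorname{Tr}\sigma N^2-\int_0^1\operatorname{Tr}\big(\sigma^sN\sigma^{1-s}N\big)\,ds .
$$

Let $\sigma$ be a state of finite entropy. Let $N=(N_1,\dots,N_m)$ be bounded commuting observables with a bounded joint density in that state. Define $\kappa_{\rm Q}$ as the least constant such that, for all such $m$, $\sigma$, and $N$:
$$
H(\sigma)\ \ge\ h(N)-\frac12\sum_{a=1}^m\ln\big(\kappa_{\rm Q}\,\mathcal V(\sigma,N_a)\big).\tag{1}
$$
The classical counterpart is Gaussian maximization of entropy, with constant $2\pi e\approx17.08$.

**Theorem 1 (Uncertainty principle).** *With $\gamma$ denoting Euler's constant:*
$$
28.63<\kappa_{\rm Q}\le 8\pi^3e^{-1-2\gamma}<28.77 .
$$

The usual quantum Stam inequality does not give this, since its Fisher information is not bounded by $\mathcal V$. We split that Fisher information into a continuum of parts and apply Stam's argument to each part separately.

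## V. Thermodynamics of Optimal Generators

The two constants limit every generator, whatever its architecture.

**Theorem 2 (Memory cost of efficiency).** *For every smooth process, as $\epsilon\to0$:*
$$
C_{\rm cl}(\epsilon)\ge L_{2\pi e}(\epsilon)-o(1),\qquad C_{\rm q}(\epsilon)\ge L_{\kappa_{\rm Q}}(\epsilon)-o(1).
$$

For Markov processes both limits are attained.

**Theorem 3 (Universal quantum advantage).** *For every smooth Markov process of dimension $d$, as $\epsilon\to0$:*
$$
C_{\rm cl}(\epsilon)=L_{2\pi e}(\epsilon)+o(1),\qquad C_{\rm q}(\epsilon)=L_{\kappa_{\rm Q}}(\epsilon)+o(1).
$$
*In particular, $C_{\rm cl}(\epsilon)-C_{\rm q}(\epsilon)\to\frac d2\ln\frac{\kappa_{\rm Q}}{2\pi e}$, which lies between $0.372\,d$ and $0.377\,d$ bits.*

Equivalently, with a large memory budget $C$ per copy, the least dissipation per copy is:
$$
(1+o(1))\,\frac d{2\kappa}\,e^{2(h_g-C)/d},
$$
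where $\kappa=2\pi e$ classically and $\kappa=\kappa_{\rm Q}$ quantumly. The ratio of the quantum optimum to the classical one tends to $2\pi e/\kappa_{\rm Q}\in(0.593,0.597)$, regardless of the process and its dimension.

## VI. Thermodynamics of Dephased Reverse $q$-Machines

The generators behind Theorem 3 use many copies and the Markov property. We now dispense with both, at a small cost in the constant.

On $L^2(\mathcal Z,p)$, the reverse $q$-machine of Ref. [4] with zero phases has the Kraus operators:
$$
(K_x\psi)(z)=\sqrt{r(x|z)}\,\psi(F_xz).
$$
Stationarity of $Z_t$ gives $\int\|K_x\psi\|^2dx=\|\psi\|^2$. Complete dephasing in $z$ would turn this machine into the classical retrodictor. We dephase it partially.

Fix $\theta>0$. After emitting $x$, measure $z$ with Gaussian noise of covariance $\frac\theta2\Sigma_x(z)$, where $\Sigma_x:=(g-F_x^*g)^{-1}$, and discard the result. This multiplies the density matrix entrywise by the overlap:
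$$
k_x(z,z')=\frac{(\det\Sigma_x(z)\det\Sigma_x(z'))^{1/4}}{(\det\bar\Sigma)^{1/2}}\,
\exp\Big(-\frac{(z-z')^{\mathsf T}\bar\Sigma^{-1}(z-z')}{4\theta}\Big),
$$
with $\bar\Sigma=\frac12(\Sigma_x(z)+\Sigma_x(z'))$. The *dephased reverse $q$-machine* is the resulting instrument:
$$
\mathcal E_x(\rho)(z,z')=k_x(z,z')\sqrt{r(x|z)\,r(x|z')}\;\rho(F_xz,F_xz').\tag{2}
$$
The choice of $\Sigma_x$ makes the accumulated coherence length independent of the past. Otherwise that length would itself be a record, costly to erase.

**Theorem 4 (Efficient compression by one machine).** *For every smooth contracting process, the instrument (2) has a stationary state $\rho$ from which it generates the process exactly. As $\theta\to0$:*
$$
\Delta\le\frac{d\,\theta}{12}+o(\theta),\qquad H(\rho)\le h_g-\frac d2\ln\frac{4\pi\theta}e+o(1).
$$
*Hence it achieves dissipation at most $\epsilon$ with memory at most $L_{24\pi/e}(\epsilon)+o(1)$.*

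Here $24\pi/e\approx27.74$. By Theorem 2, this machine asymptotically saves at least $\frac d2\log_2(12/e^2)$ bits over every classical generator, including parallel ones. No quantum generator saves a further $0.027\,d$ bits.

For small $\theta$ the memory is close to a thermal particle moving on the space of retrodictive states. Its entropy is that of an ideal gas, and its dissipation is the Wigner–Kirkwood correction to the free energy [17].

## VII. Concluding Remarks

For smooth contracting processes, quantum memory compression is compatible with arbitrarily small dissipation. At every sufficiently large memory budget, the best quantum simulator dissipates strictly less than the best classical one. This is consistent with Refs. [4, 5]: by Theorem 2, these processes have no finite-memory generator of either kind at exactly zero dissipation.

Three questions remain. We have located $\kappa_{\rm Q}$ to within half a percent but have no closed form for it. For non-Markov contracting processes, the quantum optimum is only confined between $L_{\kappa_{\rm Q}}$ and $L_{24\pi/e}$. Finally, our theorems do not cover fractal distributions of retrodictive states, which many finite hidden Markov models have.

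---

# Supplementary Materials

## A. Notation and Basic Concepts

The quantum variance is a nonnegative quadratic form in $N$. It vanishes on constants and is at most $\operatorname{Tr}\sigma N^2$. It is convex in $\sigma$ [18]. In an eigenbasis of $\sigma$, with eigenvalues $\lambda_i$:
$$
\mathcal V(\sigma,N)=\sum_{ij}|N_{ij}|^2\Big(\frac{\lambda_i+\lambda_j}2-\Lambda_{ij}\Big),\qquad \Lambda_{ij}:=\frac{\lambda_i-\lambda_j}{\ln\lambda_i-\ln\lambda_j}.\tag{S1}
$$
*Truncation* means compressing all operators to the first $k$ vectors of this basis and renormalizing the states. As $k\to\infty$, states converge in trace norm, bounded observables converge strongly, and $\mathcal V$ converges. Relative entropies of the truncated states also converge [19].

**Proof of Proposition 1.** The numbers $I_t:=I(S_t:X_1\dots X_t)$ increase with $t$ and are at most $H(\rho)$. By the chain rule, the expression defining $\Delta$ equals:
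$$
I(X_0:S_0)-I(X_{t+1}:X_1\dots X_t)-(I_{t+1}-I_t).
$$
The last term tends to zero. By stationarity, $I(X_{t+1}:X_1\dots X_t)=I(X_0:X_1\dots X_t)$, since both are the increment of the total correlation of a block. ∎

An *encoding* is a family of positive trace-class operators $\rho_x$ on a space carrying a projective measurement $Z$. Dividing by $w=\int\operatorname{Tr}\rho_x\,dx$ gives a classical-quantum state of $XS$. Its *gap* is:
$$
\Gamma(\rho_x):=w\,[I(X:S)-I(X:Z)]\ge0 .
$$

**Lemma 1 (Filtering).** *Let $u_j$ be finitely many real functions of $Z$ with $\sum_ju_j^2=1$. Then $\sum_j\Gamma(u_j\rho_xu_j)\le\Gamma(\rho_x)$. For a state $\rho$, write $u_j\rho u_j=w_j\rho^j$ with $\rho^j$ normalized. Then $\sum_jw_jH(\rho^j)\le H(\rho)$. If the $u_j$ are projections and $N$ is a bounded function of $Z$, then also $\sum_jw_j\mathcal V(\rho^j,N)\le\mathcal V(\rho,N)$.*

*Proof.* Measure with Kraus operators $u_j$, obtaining an outcome $J$ and a system $S'$. Then $I(X:S)\ge I(X:J)+I(X:S'|J)$, while $I(X:Z)=I(X:J)+I(X:Z|J)$. Subtracting gives the first claim.

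The second follows from concavity of entropy, because $u_j\rho u_j$ and $\rho^{1/2}u_j^2\rho^{1/2}$ have the same nonzero spectrum. The third follows from convexity of $\mathcal V$, because pinching is an average over unitaries commuting with $N$. ∎

**Lemma 2 (Remainder terms).** *For states $\omega,\sigma$ and bounded self-adjoint $f$:*
$$
D(\omega\|\sigma)-\operatorname{Tr}\omega f\ \ge\ 1-\operatorname{Tr}\big(\sigma^{1/2}e^{f/2}\big)^2 .\tag{S2}
$$
*If $\|f\|\le1$, then also:*
$$
D(\omega\|\sigma)-\operatorname{Tr}\omega f\ \ge\ 1-\operatorname{Tr}\sigma e^f+\tfrac12\mathcal V(\sigma,f)-\|f\|^3 .\tag{S3}
$$

*Proof.* By truncation and perturbation, assume finite dimension and $\sigma>0$. The Gibbs principle bounds the left side below by $-\ln T\ge1-T$, where $T=\operatorname{Tr}e^{\ln\sigma+f}$.

The refined Golden–Thompson inequality $\operatorname{Tr}e^{A+B}\le\operatorname{Tr}(e^{A/2}e^{B/2})^2$ [20] gives (S2).

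For (S3), compare the Dyson series of $T$ with the Taylor series of $\operatorname{Tr}\sigma e^f$. They agree through first order, and at second order the former is smaller by $\frac12\mathcal V(\sigma,f)$. By Hölder's inequality, the $k$th term of either series is at most $\|f\|^k/k!$ in modulus. ∎

## B. The Uncertainty Principle

**Proof of Theorem 1.** Let $\xi\in\mathbb R^m$ have the centered Gaussian density $\phi$ with covariance $vI$. Put $\sigma^\xi=e^{i\xi\cdot N}\sigma e^{-i\xi\cdot N}$ and $\sigma_v=\mathbb E\,\sigma^\xi$. We bound $H(\sigma_v)$ from both sides.

*Lower bound on $H(\sigma_v)$.* Let $\varphi$ be the density of $N$. Purify $\sigma$ by a system $R$, and dilate the noise with an environment $E$ in the wave function $\sqrt{\phi}$. The final state of $RE$ is a mixture of product states indexed by the value of $N$. So $H(\sigma_v)=H(RE)\ge H(E)$.

The state of $E$ is $\rho_E=(2\pi)^m\sqrt\phi\;\varphi(-i\nabla_\xi)\sqrt\phi$. For $\alpha>1$, the Araki–Lieb–Thirring inequality [20] gives:
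$$
\operatorname{Tr}\rho_E^\alpha\le(2\pi)^{m(\alpha-1)}\int\phi^\alpha\int\varphi^\alpha .
$$
The von Neumann entropy dominates the Rényi entropy of order $\alpha$. Letting $\alpha\downarrow1$ yields:
$$
H(\sigma_v)\ge h(N)+\frac m2\ln\frac{ev}{2\pi}.\tag{S4}
$$

*Reduction to one observable.* The difference $\chi:=H(\sigma_v)-H(\sigma)$ is the Holevo quantity of the ensemble $\{\sigma^\xi\}$. Apply the $m$ noise channels one at a time. They commute with all the rotations, so by data processing each entropy increment is at most the Holevo quantity for that observable alone in the state $\sigma$. It therefore suffices to prove, for $m=1$:
$$
\chi\le\tfrac12\ln\Big[4\pi^2e^{-2\gamma}\big(v\,\mathcal V(\sigma,N)+\tfrac1{12}\big)\Big].\tag{S5}
$$
Indeed, (S4) and (S5) with $v\to\infty$ give (1) with constant $8\pi^3e^{-1-2\gamma}$. Since $\chi$ is lower semicontinuous, truncation and perturbation allow us to assume finite dimension and $\sigma>0$.

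*A Stam inequality for each mean.* For $0<s<1$ and Hermitian $Y$, define:
$$
\mathcal F_s(\sigma,Y):=\sum_{ij}\frac{|Y_{ij}|^2}{s\lambda_i+(1-s)\lambda_j}
=\sup_W\Big[2\operatorname{Re}\operatorname{Tr}W^\dagger Y-\operatorname{Tr}\sigma\big(sWW^\dagger+(1-s)W^\dagger W\big)\Big].
$$
This is unitarily invariant and jointly convex. Let $J_s(\sigma):=\mathcal F_s(\sigma,i[N,\sigma])$.

Gaussian integration by parts shows that, for every real $b$:
$$
i[N,\sigma_v]=\mathbb E\Big[b\,i[N,\sigma^\xi]+(1-b)\frac\xi v\,\sigma^\xi\Big].
$$
Convexity gives $J_s(\sigma_v)\le b^2J_s(\sigma)+(1-b)^2/v$, where the cross term vanishes because commutators are traceless. Optimizing over $b$:
$$
J_s(\sigma_v)\le\frac{J_s(\sigma)}{1+vJ_s(\sigma)} .
$$
From $\partial_v\sigma_v=-\frac12[N,[N,\sigma_v]]$ and $\int_0^1(s\lambda_i+(1-s)\lambda_j)^{-1}ds=1/\Lambda_{ij}$, we obtain $\partial_vH(\sigma_v)=\frac12\int_0^1J_s(\sigma_v)\,ds$. Integrating in $v$:
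$$
\chi\le\frac12\int_0^1\ln\big(1+vJ_s(\sigma)\big)\,ds.\tag{S6}
$$

*Recovering the quantum variance.* Put $\beta(s):=\big(\pi^2+\ln^2\frac s{1-s}\big)^{-1}$. Then:
$$
u+\frac12-\frac1{\ln(1+1/u)}=\int_0^1\frac{\beta(s)}{u+s}\,ds .
$$
This is Cauchy's formula. The left side is bounded and analytic off $[-1,0]$, behaves as $1/(12u)$ at infinity, and has imaginary part $-\pi\beta(s)$ at $u=-s+i0$. In particular $\int\beta=1/12$.

Take $u=\lambda_j/(\lambda_i-\lambda_j)$, multiply by $\lambda_i-\lambda_j$, and use (S1). This gives $\mathcal V(\sigma,N)=\int\beta(s)J_s(\sigma)\,ds$. By Jensen's inequality:
$$
\int_0^1\ln(1+vJ_s)\,ds\le\ln\big(\tfrac1{12}+v\mathcal V\big)-\int_0^1\ln\beta(s)\,ds .
$$
The substitution $\ln\frac s{1-s}=2\pi y$ and a classical integral for the digamma function $\psi$ give:
$$
-\int_0^1\ln\beta=\ln4\pi^2+\frac\pi2\int_{\mathbb R}\frac{\ln(y^2+\frac14)}{\cosh^2\pi y}\,dy=\ln4\pi^2+2\psi(1).
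$$
Since $\psi(1)=-\gamma$, (S6) implies (S5).

*Lower bound on $\kappa_{\rm Q}$.* Take the oscillator state $\sigma\propto e^{-(\hat x^2+\hat p^2)}$ with $N=\hat x$, and put $\bar n=1/(e^2-1)$. Position is Gaussian with variance $\bar n+\frac12$. Also $\mathcal V=\bar n$ and $H=2\bar n-\ln(1-e^{-2})$. Thus $e^{2h(N)-2H}/\mathcal V=28.638\ldots$

To obtain a bounded observable, clip $\hat x$ at $\pm T$ and condition on $|\hat x|\le T$. By Lemma 1, the lower limit of the same ratio as $T\to\infty$ is at least this value. ∎

## C. Lower Bounds on Memory

**Proof of Theorem 2.** Consider a generator of $n$ copies with $\Delta\le n\epsilon$. Write $X^i$ and $Z^i$ for the symbol and retrodictive state of copy $i$ at time zero. Constants below depend only on the single-copy process.

Running the generator forward measures $Z=(Z^1,\dots,Z^n)$ on $S$. By Naimark's theorem we embed the memory in a larger space on which this measurement is projective. The $X^i$ are independent, so Proposition 1 gives:
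$$
\sum_i\big[I(X^i:S)-I(X^i:Z^i)\big]\le n\epsilon.\tag{S7}
$$

*The memory is nearly diagonal on coarse scales.* Measure $Z$ on both halves $SR$ of the canonical purification of $\rho$. The outcomes $Z,Z'$ have equal marginals and satisfy $\mathbb E\,a(Z)b(Z')=\operatorname{Tr}\rho^{1/2}a\rho^{1/2}b$.

Apply (S2) with $\sigma=\rho$, with $\omega$ the memory state given $X^i=x$, and with $e^f=r(x|Z^i)/\mathbb E\,r(x|Z^i)$. Averaging over $x$ gives:
$$
I(X^i:S)-I(X^i:Z^i)\ge\frac12\,\mathbb E\int\Big(\sqrt{r(x|Z^i)}-\sqrt{r(x|Z'^i)}\Big)^2dx\ge c\,\mathbb E|Z^i-Z'^i|^2 .
$$
The last step uses injectivity, positivity of $g$, and compactness.

Cut $\mathcal Z$ by a grid of side $\ell=\epsilon^{2/5}$. Let $K,K'\in\mathbb Z^{nd}$ be the cell labels of $Z,Z'$. For a uniformly random shift of the grid, each coordinate of $K-K'$ has mean modulus equal to that of $Z-Z'$ divided by $\ell$. Hence some shift has $\mathbb E\|K-K'\|_1=O(n\epsilon^{1/10})$.

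The largest entropy of an integer variable with mean modulus at most $u$ is concave in $u$ and vanishes as $u\to0$. So $H(K|K')=n\,o(1)$, uniformly in $n$.

Let $\rho^k$ be the memory state after measuring $K=k$. Pinching by $K$ raises the entropy by $H(K|R)\le H(K|K')$. Therefore:
$$
H(\rho)\ge H(K)+\mathbb E_kH(\rho^k)-n\,o(1).\tag{S8}
$$

*Within a cell, dissipation controls quantum variance.* Fix $k$ and $i$, and choose a point $z_0$ in the cell of copy $i$. Given $k$, the symbol $X^i$ has density $\bar r(x)=r(x|z_0)(1+O(\ell))$. On that cell:
$$
f_x:=\ln\frac{r(x|Z^i)}{\bar r(x)}=\text{const}+\nabla\ln r(x|z_0)\cdot Z^i+O(\ell^2).
$$
Moreover, $\|f_x\|=O(\ell)$ and $\operatorname{Tr}\rho^ke^{f_x}=1$.

Put $N^i=g(z_0)^{1/2}Z^i$. Apply (S3) and average over $x$ to obtain:
$$
I(X^i:S|k)-I(X^i:Z^i|k)\ge\frac12\sum_{a=1}^d\mathcal V(\rho^k,N^i_a)-O(\ell^3).
$$
Lemma 1, (S7), and $\ell^3=o(\epsilon)$ now give:
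$$
\mathbb E_k\sum_{i,a}\mathcal V(\rho^k,N^i_a)\le2n\epsilon\,(1+o(1)).\tag{S9}
$$

*Conclusion.* Apply (1) to $\rho^k$ and the $nd$ observables $N^i_a$. A linear change of variables in each cell gives $H(K)+\mathbb E_kh(N|k)=n(h_g+o(1))$. Substituting into (S8), and using (S9) with concavity of the logarithm, proves $H(\rho)/n\ge L_{\kappa_{\rm Q}}(\epsilon)-o(1)$.

For a classical generator, choose the dilation $|s\rangle\mapsto|s\rangle\otimes|\sqrt{\Pr(\cdot|s)}\rangle$. Then $H(\rho^k)=H(S|k)$ and $\mathcal V(\rho^k,N_a^i)=\mathbb E[\operatorname{Var}(N^i_a|S,k)\,|\,k]$. Since $H(S|k)\ge h(N|k)-h(N|S,k)$, Gaussian maximization of entropy gives (1) for these states with $2\pi e$ in place of $\kappa_{\rm Q}$. The rest of the argument is unchanged. ∎

## D. Optimal Generators of Markov Processes

For a smooth Markov process, any encoding in which $Z$ has density $p(z)r(x|z)$ under $\rho_x$ defines a generator: measure $Z$, emit the result $x$, and prepare $\rho_x/\operatorname{Tr}\rho_x$. Its stationary state is $\int\rho_x\,dx$ and its dissipation is $\Gamma(\rho_x)$. If all $\rho_x$ are diagonal in one basis, it is a hidden Markov model on that basis.

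For a positive finite-rank $\tau$, a Hermitian $Y$ on its support, and a bounded observable $N$, put:
$$
\|Y\|_\tau^2:=\sum_{ij}\frac{|Y_{ij}|^2}{\Lambda_{ij}},\qquad
\mathcal K(\tau,Y,N):=\|Y\|_\tau^2-2\operatorname{Tr}YN+\operatorname{Tr}\tau N^2 .
$$
Here $\Lambda$ is formed from the eigenvalues of $\tau$. For vectors $Y,N$, sum $\mathcal K$ over the components. We call $Y$ a *response*.

The norm is the Hessian of relative entropy and so contracts under channels. In particular, if $N$ has density $\varphi$ under $\tau$ and signed vector density $y$ under $Y$, then:
$$
\mathcal K(\tau,Y,N)\ge\int\frac{|y(z)-z\varphi(z)|^2}{\varphi(z)}\,dz\ge0.\tag{S10}
$$
The functional $\mathcal K$ is homogeneous in $(\tau,Y)$ and additive over direct sums. It is invariant under the translation $(Y,N)\mapsto(Y+u\tau,N+u)$. By contraction and nonnegativity, it does not increase when $\tau$ and $Y$ are projected onto a set of values of $N$.

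**Proof of Theorem 3.** By Theorem 2, only the upper bounds remain. Fix $\kappa<\kappa_{\rm Q}$, or $\kappa<2\pi e$ in the classical case, and a small $\eta>0$.

*Step 1: A seed.* For arbitrarily large $m=nd$, there are a finite-rank state $\sigma$ and $m$ bounded commuting observables $N$, with density $\varphi\le\Phi$, such that:
$$
\sum_a\mathcal V(\sigma,N_a)\le m,\qquad H(\sigma)+\ln\Phi\le-\frac m2\ln\kappa,\qquad|\ln\Phi|=O(m).\tag{S11}
$$
In the classical case, take a pure state whose density is uniform on the ball of radius $\sqrt m$.

In the quantum case, start from a state violating (1) with a constant strictly between $\kappa$ and $\kappa_{\rm Q}$. Rescale its observables to have unit quantum variance. Take its $k$th tensor power and condition on the event that the density is at most $e^{-k(h(N)-\delta')}$, for a small $\delta'>0$. This event has probability tending to one. By Lemma 1, the entropy and total quantum variance grow by a factor of at most $1+o(1)$. Discarding a sufficiently small tail of the state's spectrum and slightly shrinking $N$ gives (S11).

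Set $Y_a=\int_0^1\sigma^sN_a\sigma^{1-s}ds$. Then $\mathcal K(\sigma,Y,N)=\sum_a\mathcal V(\sigma,N_a)\le m$. The bias $b(z):=y(z)-z\varphi(z)$ satisfies $\int b=0$. By (S10), it also satisfies $\int|b|^2\le m\Phi$.

*Step 2: Covering a cube.* Let $B=[-L,L]^m$, and let $B^+$ be its enlargement by $\max_a\|N_a\|$ in each direction. Take the integer $L$ large, so that $(1-2\eta)|B^+|\le|B|$. Put:
$$
A=3\eta^{-3},\qquad J=\lceil A\Phi|B^+|\rceil,\qquad w=(1-2\eta)|B^+|/J .
$$
For large $L$, we have $1/(4A\Phi)\le w\le1/(A\Phi)$.

Form the direct sum of $J$ copies of the seed, each with weight $w$ and each translated by an independent uniform point $u_j\in B^+$. Its density and bias are:
$$
\varphi'(z)=w\sum_j\varphi(z-u_j),\qquad b'(z)=w\sum_jb(z-u_j).
$$
For $z\in B$ we have $\mathbb E\varphi'=1-2\eta$, $\operatorname{Var}\varphi'\le1/A$, and $\mathbb E|b'|^2\le m/A$.

Let $G=\{z\in B:|\varphi'-(1-2\eta)|\le\eta\}$. By the Chebyshev and Markov inequalities, some choice of the $u_j$ satisfies:
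$$
|B\setminus G|\le\eta|B|,\qquad\int_B|b'|^2\le\eta^3m|B| .
$$
Project the state and the response onto $G$. The result has $\mathcal K\le Jwm\le m|B|$.

*Step 3: Correcting the density and bias exactly.* The missing density $\varrho=1-\varphi'1_G$ is at least $\eta$ on $B$. Its mean $\mu$ over $B$ is at most $4\eta$.

Round each coordinate of the bounded vector $z-b'1_G/\varrho$ randomly to an adjacent integer, preserving its mean. Call the result $v$. For each of the finitely many values of $v$, add a rank-one block with density $\varrho(z)\Pr(v|z)$, whose response is $v$ times the block. These blocks contribute to $\mathcal K$:
$$
\int_B\varrho\;\mathbb E|v-z|^2\le\frac m4\int_B\varrho+\int_B\frac{|b'|^2}\varrho\le2\eta m|B| .
$$

Divide everything by $|B|$. We obtain a finite-rank state $\tau$ in which the observable, now called $\zeta$, is exactly uniform on $B$. Its response, again called $Y$, has density exactly $\zeta/|B|$. Consequently $\operatorname{Tr}Y_a=0$ and:
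$$
\sum_a\big(\|Y_a\|_\tau^2-\mathbb E\zeta_a^2\big)\le(1+2\eta)m.\tag{S12}
$$

By Lemma 1, the projected seeds contribute at most $(1-\mu)\ln(|B|/w)+H(\sigma)+1$ to $H(\tau)$. Conditional on the added blocks, $\mathbb E|v-z|^2\le2m$. So the conditional entropy of $v$ is at most $\ln|B|+O(m)$. With (S11), these estimates give:
$$
H(\tau)\le\ln|B|-\frac m2\ln\kappa+O\big(\eta m+\ln\tfrac1\eta\big).\tag{S13}
$$
The constant is independent of $m$, $\eta$, and $L$.

*Step 4: Matching the process on one tile.* Regard the $n$ copies as one smooth Markov process of dimension $m$, with data again denoted $p,r,g$. Keep everything above fixed and let a new parameter $\delta$ tend to zero.

Partition the state space into fixed small boxes, on each of which $g$ is within a factor $1+\eta$ of a constant matrix $g_0$. Cover each box by nonoverlapping translates of $\delta g_0^{-1/2}B$. On a tile centered at $z_0$, write $z=z_0+\delta g_0^{-1/2}\zeta$ and:
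$$
r(x|z)=r(x|z_0)\big(1+\delta\,s_x\cdot\zeta+\delta^2e_x(\zeta)\big).
$$
Under $r(x|z_0)$, both $s_x$ and $e_x$ have mean zero, and the covariance of $s_x$ is at most $(1+2\eta)I$ for small $\delta$. Each derivative of $e_x$ is uniformly bounded on $2B$.

Multiply $e_x$ by a fixed cutoff and expand it in a Fourier series. On $B$ this gives $e_x=\sum_k\pi_kc_{xk}\chi_k$. Here the $\chi_k$ are sines and cosines, $|c_{xk}|\le C$, and $\pi$ is a fixed probability distribution of finite entropy.

Let $\tau'_x$ consist of rank-one blocks labeled $(k,\pm)$, with densities:
$$
\frac{\pi_k}{2|B|}\,(1\pm\delta c_{xk})\big(1\pm\chi_k(\zeta)\big).
$$
Only the weights of these blocks depend on $x$. Define:
$$
\tau_x:=r(x|z_0)\Big[\big((1-\delta)\tau+\delta\,s_x\cdot Y\big)\oplus\delta\,\tau_x'\Big].
$$
For small $\delta$ this is positive. Its density is exactly $r(x|z)/|B|$, and its integral over $x$ has entropy $H(\tau)+o(1)$.

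Now expand the two mutual informations to second order. The second summand has weight $\delta$ and relative variation $O(\delta)$, so it contributes $O(\delta^3)$. The first is finite dimensional. Therefore:
$$
\Gamma(\tau_x)\le\frac{\delta^2}2\int r(x|z_0)\Big[\|s_x\cdot Y\|_\tau^2-\mathbb E(s_x\cdot\zeta)^2\Big]dx+O(\delta^3).
$$
The bracket is a nonnegative quadratic form in $s_x$. By (S12), the right side is at most $\frac12m\delta^2(1+O(\eta))+O(\delta^3)$.

*Step 5: Assembling the generator.* Give each tile $T$ the weight $|T|p_T$, where $p_T$ is the supremum of $p$ on the part of $T$ inside its box. These weights sum to $1+o(1)$. Filter the tile by $\sqrt{p/p_T}$ on that part and by zero elsewhere, omitting tiles with $p_T=0$.

The direct sum over tiles has density exactly $p(z)r(x|z)$, so it generates the process. Its tile label is a function of $z$, so gaps add. That label has entropy $h(Z)-\mathbb E\ln|T|+o(1)$, where $|T|=\delta^m|B|/\sqrt{\det g_0}$. Lemma 1 and (S13) give:
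$$
\Delta\le\tfrac12m\delta^2\big(1+O(\eta)+o(1)\big),
$$
$$
H(\rho)\le nh_g-\frac m2\ln(\kappa\delta^2)+O\big(\eta m+\ln\tfrac1\eta\big)+o(1).
$$
Choose $\delta$ so that the first bound is at most $n\epsilon$. Then:
$$
\limsup_{\epsilon\to0}\big[C_{\rm q}(\epsilon)-L_\kappa(\epsilon)\big]\le O\Big(\eta d+\frac{\ln(1/\eta)}n\Big).
$$
Let $n\to\infty$, then $\eta\to0$, then $\kappa\uparrow\kappa_{\rm Q}$.

With the classical seed, every block has rank one and its vector is independent of $x$. The generator is then classical, and the same argument applies with $\kappa\uparrow2\pi e$. ∎

## E. Efficiency of Dephased Reverse $q$-Machines

### 1. Thermal approximation

Let $\mathcal N$ be a closed Riemannian $d$-manifold, with distance $\mathsf d$ and scalar curvature $\mathcal R$. For a smooth positive probability density $\nu$, let $\Omega_\nu=e^{\theta\nabla^2+\ln\nu}/\Xi_\nu$ be the normalized Gibbs state.

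We use the semiclassical heat-kernel expansion [21]. To any order in $\theta$, and with any number of derivatives:
$$
(4\pi\theta)^{d/2}e^{\theta\nabla^2+\ln\nu}(z,z')\sim e^{-\mathsf d^2/4\theta}\,(b_0+\theta b_1+\cdots).
$$
The $b_j$ are smooth and supported near the diagonal, and $b_0$ is symmetric with $b_0(z,z)=\nu(z)$. The trace is given by the Wigner–Kirkwood formula [17, 21]:
$$
\ln\Xi_\nu=-\frac d2\ln(4\pi\theta)+\theta\int\nu\Big(\frac{\mathcal R}6-\frac{|\nabla\ln\nu|^2}{12}\Big)+O(\theta^2).\tag{S14}
$$
These expansions are uniform when $\ln\nu$ ranges over a bounded subset of $C^\infty$.

Call a kernel *admissible* if it is an average of kernels $a\,e^{-Q/4\theta}$ such that:

- $a$ and $Q$ are real, symmetric, and independent of $\theta$;
- they range over a bounded subset of $C^\infty(\mathcal N\times\mathcal N)$;
- $Q\ge c\,\mathsf d^2$ and $Q=\mathsf d^2+O(\mathsf d^3)$.

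**Lemma 3.** *Suppose a state $\omega$ has an admissible kernel with diagonal $\nu\ge c>0$. Then, uniformly for fixed bounds:*
$$
D(\omega\|\Omega_\nu)=o(\theta),\qquad\operatorname{Tr}\omega(-\theta\nabla^2)=\frac d2+O(\theta).
$$

*Proof.* The second claim follows by differentiating the kernel on its diagonal.

For the first, note that a symmetric function is even in the displacement in midpoint coordinates. Hence $Q-\mathsf d^2=O(\mathsf d^4)$, and the average of $a$ differs from $b_0$ by $O(\mathsf d^2)$. The kernel of $\omega-\Omega_\nu$ is thus bounded by $C\theta e^{-c'\mathsf d^2/\theta}$, up to errors smaller than any power of $\theta$. The same holds after any fixed number of applications of $\sqrt\theta\,\nabla$.

Let $A=-\theta\nabla^2-\ln\nu+C_0$, with $C_0$ chosen so that $A\ge1$. Fix an integer $k>d+2$. Schur's test gives $\|A^k(\omega-\Omega_\nu)A^k\|\le C\theta^{1+d/2}$. Writing $\Omega=\Omega_\nu$, we have:
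$$
-W\le\omega-\Omega\le W,\qquad W:=C\theta^{1+d/2}A^{-2k}.
$$
Put $\Omega'=\Omega+W$. The operators $\Omega$, $W$, and $\Omega'$ commute, and $0\le\Omega'-\omega\le2W$.

Relative entropy is at most the sandwiched Rényi divergence of order two [22]. With $\ln u\le u-1$, this gives:
$$
D(\omega\|\Omega')\le\operatorname{Tr}\big(\Omega'^{-1/4}(\Omega'-\omega)\Omega'^{-1/4}\big)^2-\operatorname{Tr}W\le4\operatorname{Tr}\frac{W^2}{\Omega'}-\operatorname{Tr}W .
$$
Also, $\operatorname{Tr}\omega\ln(\Omega'/\Omega)\le\operatorname{Tr}\Omega'\ln(\Omega'/\Omega)$. Add these bounds and use $u/(1+u)\le\ln(1+u)\le u$:
$$
D(\omega\|\Omega)\le5\operatorname{Tr}W\ln(1+W/\Omega)\le C\theta\cdot\theta^{d/2}\operatorname{Tr}\big[A^{-2k}\ln(1+C\theta e^A)\big].
$$
By Weyl's bound, $A$ has at most $C(\alpha/\theta)^{d/2}$ eigenvalues below $\alpha$. So the factor multiplying $C\theta$ tends to zero by dominated convergence. ∎

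### 2. Proof of Theorem 4

*The stationary state.* By contraction, a small $g$-neighborhood $U$ of $\mathcal Z$ is invariant under all $F_x$. Given a past $(x_0,x_{-1},\dots)$ and $z\in U$, put $z_0=z$ and $z_{-j-1}=F_{x_{-j}}z_{-j}$. Contraction and the chain rule show that every derivative of $z\mapsto z_{-j}$ decays exponentially in $j$, uniformly in the past.

Fix $z^*\in\mathcal Z$, and draw the past with successive conditional densities $r(x_{-j}|z^*_{-j})$. Define:
$$
\rho(z,z'):=\mathbb E\prod_{j\ge0}k_{x_{-j}}(z_{-j},z'_{-j})\,\frac{\sqrt{r(x_{-j}|z_{-j})\,r(x_{-j}|z'_{-j})}}{r(x_{-j}|z^*_{-j})}.
$$
The expectations of the partial products are the iterates of $\int\mathcal E_x\,dx$ applied to the constant kernel $1$. They converge uniformly. So $\rho$ is positive, stationary, and has unit diagonal.

On the diagonal, (2) reproduces the recursion for word probabilities given $Z$. The output process is therefore exact.

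Each product has the form $a\,e^{-Q/4\theta}$, with $a,Q$ symmetric and uniformly bounded in $C^\infty$. Its first factor gives $Q\ge c|z-z'|^2$. The quadratic part of $Q$ on the diagonal telescopes:
$$
\sum_{j\ge0}(z\mapsto z_{-j})^*\big(g-F_{x_{-j}}^*g\big)=g .
$$
The same statements hold for $\rho_x:=\mathcal E_x(\rho)$, whose diagonal is $r(x|z)$.

*Removing the boundary.* Choose a smooth simple closed plane curve that contains $[0,1]\times\{0\}$ and whose first coordinate stays close to $[0,1]$. Let $\mathcal N$ be the product of $d$ copies, with points $(z,u)\in U\times\mathbb R^d$ and the metric induced by $g\oplus I$. It contains $\mathcal Z$ isometrically.

Let $p_g=p/\sqrt{\det g}$ on $\mathcal Z$, extended by zero. For $w<1$ close to one, choose a smooth positive probability density $\nu$ on $\mathcal N$ with $wp_g\le\nu\le\max p_g+1$. Define the encoding:
$$
\tilde\rho_x\big((z,u),(z',u')\big):=\sqrt{\nu(z,u)\,\nu(z',u')}\;\rho_x(z,z')\,e^{-|u-u'|^2/4\theta}.
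$$
These kernels are positive and admissible. Filtering by $\sqrt{wp_g/\nu}$ succeeds with probability $w$ and returns the encoding $\rho_x$ of our generator.

*Dissipation.* Write $\tilde\rho_x=m(x)\omega_x$, where the state $\omega_x$ has diagonal $\nu_x=\nu\,r(x|\cdot)/m(x)$. From the definition of the Gibbs states:
$$
D(\omega_x\|\Omega_\nu)=D(\omega_x\|\Omega_{\nu_x})+\int\nu_x\ln\frac{\nu_x}\nu+\ln\Xi_\nu-\ln\Xi_{\nu_x}.
$$
Average with weight $m(x)$. The left side bounds the Holevo quantity from above. On the right, the first term is $o(\theta)$ by Lemma 3, and the second becomes the mutual information between $x$ and position. In (S14) the curvature terms cancel, because the $\nu_x$ average to $\nu$. Thus:
$$
\Gamma(\tilde\rho_x)\le\frac\theta{12}\int\nu\int r(x|z)\,|\nabla\ln r(x|z)|^2\,dx+o(\theta)\le\frac{d\,\theta}{12}+o(\theta).
$$
The last step holds because the metric of $\mathcal N$ dominates the Fisher metric.

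Proposition 1 and Lemma 1 give $w\Delta\le\Gamma(\tilde\rho_x)$, with finiteness of $H(\rho)$ checked next. Let $\theta\to0$ and then $w\to1$.

*Memory.* Put $\tilde\rho=\int\tilde\rho_x\,dx$. Lemma 3 and (S14) give:
$$
H(\tilde\rho)\le-\operatorname{Tr}\tilde\rho\ln\Omega_\nu=h(\nu)-\frac d2\ln\frac{4\pi\theta}e+o(1).
$$
By Schur's test, $\|\tilde\rho\|\le C\theta^{d/2}$ with $C$ independent of $w$. The state left when the filter fails therefore has entropy at least $-\ln\big(C\theta^{d/2}/(1-w)\big)$. Lemma 1 yields:
$$
w\Big(H(\rho)+\frac d2\ln\theta\Big)\le h(\nu)-\frac d2\ln\frac{4\pi}e+(1-w)\ln\frac C{1-w}+o(1).
$$
As $w\to1$, the uniformly bounded densities $\nu$ converge to $p_g$ in $L^1$, so $h(\nu)\to h_g$. This proves the entropy bound.

Taking $\theta=(12\epsilon/d)(1-o(1))$, with the correction vanishing slowly enough, gives the final assertion. ∎
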